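# Stationary Points and Early Stopping of the Deep BSDE Method for Allen–Cahn Type Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines what the deep BSDE method computes when its gradient converges. It treats semilinear heat equations whose reaction term is a polynomial of odd degree at least three with negative leading coefficient. The networks may be sigmoid networks of any fixed depth and width with bounded parameters, and the initial value is kept in an a priori interval. As the time grid is refined, all stationary points of the loss give the same explicit value: the reaction ODE run from the mean of the terminal data. Projected stochastic gradient descent reaches this value, up to a grid error, almost surely and from every initialization. For the Allen–Cahn equation with nonnegative nonconstant data, the value is wrong.

Nevertheless, the same iteration, with no truncation of the driver or of the gradient, converges with high probability to the true solution if it is stopped early. This is proved for smooth periodic data of small oscillation and a trigonometric network with a slowly trained first layer. In that setting the limits in the number of time steps and in the number of iterations do not commute, and the accurate early output has a doubly exponentially large gradient.

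**Keywords** BSDEs, Deep learning, Allen–Cahn equation, Stochastic gradient descent, Stationary points, Early stopping

**2020 MR Subject Classification** 65C30, 60H35, 62L20, 90C26

## 1 Introduction

The deep BSDE method of E, Han and Jentzen [4, 6] solves a parabolic partial differential equation (PDE for short) through the associated backward stochastic differential equation (BSDE for short). The BSDE is simulated forward in time with a neural network as control, and the mean square terminal mismatch is minimized by stochastic gradient descent (SGD for short). Han and Long [8] bounded the error by the loss for Lipschitz drivers, and Jiang and Li [12] allowed non-Lipschitz diffusion coefficients. Andersson et al. [1] documented numerical failures for strongly coupled and quadratic equations. The review [7] singles out the optimization error as an open difficulty. Recently, Ji and Ma [11] studied the choice of learning rate, and Sirignano et al. [16] proved global convergence of residual methods for a class of nonlinear PDEs in the limit of infinite width.

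Our starting point is the work of Wang and Tang [17]. Using the randomized stochastic gradient method of Ghadimi and Lan [5], they obtained the rate $O(K^{-1/4})$ for the gradient of the loss after $K$ iterations, for Lipschitz drivers and bounded parameters. This leaves open what a small gradient says about the computed solution. Their experiment on the Allen–Cahn equation contains a run in which the gradient converges and the error does not. That equation is a standard test of the method, but its cubic driver is outside the assumptions of [8, 17].

Superlinear coefficients are known to be delicate. Hutzenthaler, Jentzen and Kloeden [10] proved that rare paths of doubly exponential size make the moments of the Euler scheme diverge. Hutzenthaler and Jentzen [9] proved that the Monte Carlo Euler method still converges, because a moderate sample misses those paths. Lionnet et al. [14] treated backward schemes for drivers of polynomial growth. A convergence theorem for the deep BSDE method on the Allen–Cahn equation is stated in [18], with an argument based on bounds for the exact solution. The simulated process does not obey such bounds. For the networks considered here, our results show that convergence fails at parameters trained to stationarity.

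We describe the results for $f(y)=y-y^3$. Let $u$ be the solution with terminal data $g$, let $\varphi_t$ be the flow of $\dot a=f(a)$, and put $\bar y=\varphi_T(\mathbb E g(W_T))$. If $g$ is nonnegative and nonconstant, then $\bar y>u(0,0)$. Let $\psi$ be the loss with $N$ time steps, and let $y$ be the parameter that is meant to approximate $u(0,0)$.

1. **All stationary points give $\bar y$** (Theorem 4.1). Take sigmoid subnetworks of any fixed architecture with bounded parameters, and $y$ in an a priori interval. For large $N$, every parameter $\theta$ satisfies
$$|y-\bar y|\le C\big(|\nabla\psi(\theta)|+N^{-1/2}\log N\big).$$
2. **Training converges globally, to $\bar y$** (Theorem 4.2). For such networks, projected SGD with Robbins–Monro steps satisfies $\limsup_k|y_k-\bar y|\le CN^{-1/2}\log N$ almost surely. No overparametrization is needed.
3. **Early stopping gives $u$** (Theorem 5.1 and Corollary 5.1). For fixed smooth periodic data of small oscillation and a trigonometric network, the $N$-th iterate converges to the true solution as $N\to\infty$, with probability close to one. Its gradient is at least $\exp(e^{cN})$. The same run later leaves the solution and moves to $\bar y$.

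The rare paths behind these results are those of [9, 10]. Their presence makes the loss large, but this alone neither excludes stationary points of large loss nor locates the others. Our main tool is an exact identity. Rescaling the first and last layers of the network has the same effect as rescaling the Brownian motion, so one directional derivative of $\psi$ measures the noise energy of the paths that carry the loss. The identity is of virial type; other gradient identities that come from network symmetries appear in [13]. We know of no earlier result that locates the stationary points, or identifies the limit of training, for these equations.

The forward process is Brownian throughout, and the driver depends only on $y$. We do not estimate how the time needed to reach $\bar y$ depends on $N$; it may be far beyond any practical budget. The third result makes no claim of efficiency in high dimension.

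Section 2 sets up the equation and the algorithm. Section 3 states the result from nonconvex stochastic programming that we need. Section 4 treats stationary points and the limit of training, and Section 5 treats early stopping. Section 6 discusses the standard benchmark, and Section 7 is the Appendix.

## 2 The Deep BSDE Algorithm

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$.

### 2.1 The equation

Let $W$ be a $d$-dimensional Brownian motion and $T>0$. Throughout, $f$ is a polynomial of odd degree $p\ge3$ with leading coefficient $-b<0$, and $g\in C^1(\mathbb R^d)$ is bounded with bounded gradient. Let $u$ be the bounded solution of
$$\partial_tu+\tfrac12\Delta u+f(u)=0,\qquad u(T,\cdot)=g. \tag{2.1}$$
Then $U_t=u(t,W_t)$ solves
$$U_t=g(W_T)+\int_t^Tf(U_s)\,ds-\int_t^T\nabla u(s,W_s)\cdot dW_s. \tag{2.2}$$

The flow $\varphi_t$ of $\dot a=f(a)$ is defined for all $t\ge0$ and is increasing in the initial point. Fix a compact interval $J$ containing the range of $g$, and set
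$$I=\varphi_T(J),\qquad \bar y=\varphi_T\big(\mathbb Eg(W_T)\big).$$
Then $\bar y\in I$, and $u(0,0)\in I$ by the comparison principle. For the Allen–Cahn equation with $|g|\le1$ one may take $I=J=[-1,1]$.

**Proposition 2.1** *Let $f(y)=y-y^3$ and $m_t=\mathbb EU_t$. Then*
$$\bar y-u(0,0)=\int_0^T\varphi_t'(m_t)\,\mathbb E\big[(U_t-m_t)^2(U_t+2m_t)\big]\,dt. \tag{2.3}$$
*In particular, $\bar y>u(0,0)$ if $g$ is nonnegative and nonconstant.*

**Proof** We have $\partial_t\varphi_t(a)=\varphi_t'(a)f(a)$ and $\dot m_t=-\mathbb Ef(U_t)$. Hence $\frac d{dt}\varphi_t(m_t)=\varphi_t'(m_t)(\mathbb EU_t^3-m_t^3)$, which gives (2.3). If $g\ge0$, then $U\ge0$ and the integrand is nonnegative. It is positive near $T$ when $g$ is nonconstant. ∎

### 2.2 The algorithm

Let $h=T/N$, $t_n=nh$ and $W_{t_{n+1}}-W_{t_n}=\sqrt h\,\xi_n$. The parameter is $\theta=(y,\vartheta)\in\Theta=I\times\mathcal B$, where $\vartheta$ collects the weights of networks $\zeta_n(\cdot;\vartheta):\mathbb R^d\to\mathbb R^d$. With $F(y)=y-hf(y)$, the scheme of [4] is
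$$Y_0=y,\qquad Y_{n+1}=F(Y_n)+a_n,\qquad a_n=\sqrt h\,Z_n\cdot\xi_n,\qquad Z_n=\zeta_n(W_{t_n};\vartheta). \tag{2.4}$$
The residual, the loss and the energy of the control are
$$R=Y_N-g(W_T),\qquad\psi(\theta)=\mathbb ER^2,\qquad\mathcal Z(\theta)=h\sum_{n<N}\mathbb E|Z_n|^2 .$$

**Assumptions A**

(i) $\mathcal B$ is a product of compact intervals containing $0$. Each $\zeta_n$ is $C^2$ in $(x,\vartheta)$, and its derivatives have polynomial growth in $x$, uniformly on $\mathcal B$.

(ii) For $\vartheta\in\mathcal B$, each $\zeta_n(\cdot;\vartheta)$ is bounded by $M$ and is $M$-Lipschitz, where $1\le M\le N^{1/(2p)}$.

(iii) The coordinates split as $\vartheta=(\vartheta',\vartheta'')$ in such a way that $\zeta_n(x;\lambda\vartheta',\vartheta'')=\lambda\zeta_n(\lambda x;\vartheta)$ for $\lambda\in[0,1]$.

Every sigmoid feedforward network with at least one hidden layer and an affine output layer satisfies (iii). Take for $\vartheta'$ the first-layer weights that multiply $x$, together with the weights and biases of the output layer. For a fixed architecture and a fixed box, (ii) holds for large $N$ with $M$ independent of $N$. The time steps may have separate networks or share one. The box plays the role of Assumption B(iv) in [17].

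**Algorithm 1: Projected SGD**

**Input:** $\theta_0\in\Theta$ and learning rates $\gamma_k>0$.

**Step $k$.** Draw a new Brownian path, run (2.4) with parameter $\theta_k$, and compute $\Phi_k=\nabla_\theta(R^2)$. Set $\theta_{k+1}=\Pi_\Theta(\theta_k-\gamma_k\Phi_k)$, where $\Pi_\Theta$ is the Euclidean projection.

**Output:** the iterates $\theta_k=(y_k,\vartheta_k)$.

For fixed $N$, the residual and its first two $\theta$-derivatives are bounded by a polynomial in the $|\xi_n|$, uniformly on $\Theta$. Thus $\psi\in C^2$. Conditionally on the past, $\Phi_k$ has mean $\nabla\psi(\theta_k)$ and a second moment bounded uniformly in $k$.

## 3 Nonconvex Stochastic Programming on a Box

We measure stationarity by
$$\mathcal G(\theta)=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{\langle\nabla\psi(\theta),\theta-\theta'\rangle^+}{|\theta-\theta'|}.$$
We have $\mathcal G\le|\nabla\psi|$, with equality in the interior of $\Theta$.

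Let $\Lambda>0$ be a Lipschitz constant of $\nabla\psi$ on $\Theta$. Let $\hat\theta$ be the minimizer over $\Theta$ of the strongly convex function $\psi+\Lambda|\cdot-\theta|^2$, and put $r(\theta)=|\hat\theta-\theta|$. The estimate in the next theorem is due to Davis and Drusvyatskiy [3].

**Theorem 3.1** *Under Assumption A(i), we have $\mathcal G(\hat\theta)\le2\Lambda r(\theta)$. There is a constant $C_\Theta$, which depends on the problem, on $N$ and on the networks, such that*
$$\sum_{k<K}\gamma_k\mathbb E\,r(\theta_k)^2\le C_\Theta\Big(1+\sum_{k<K}\gamma_k^2\Big).$$
*If $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then $r(\theta_k)\to0$ almost surely.*

The short proof is in the Appendix.

## 4 Stationary Points and the Limit of Training

Assumptions A hold in this section. The constants $c,C>0$, and the meaning of "large $N$", depend only on $f,g,T,d,I$. They do not depend on the networks, on $M$ or on $\theta$. We assume that $N$ is large, fix $\theta\in\Theta$, and write
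$$S=\sum_{n<N}|\xi_n|^2,\qquad\rho=(bh)^{-1/(p-1)},\qquad L=\log(2+\psi(\theta)),\qquad\eta=|\theta|\,\mathcal G(\theta).$$
Since $f'$ is bounded above, $F'>0$.

### 4.1 Four lemmas

**Lemma 4.1** *Let $\theta^\lambda=(y,\lambda\vartheta',\vartheta'')$. Then*
$$\langle\nabla\psi(\theta),\theta-\theta^0\rangle=\mathbb E[(S-Nd)R^2]+2\,\mathbb E[R\,W_T\cdot\nabla g(W_T)]. \tag{4.1}$$
*Consequently,*
$$\mathbb E[(S-Nd)R^2]\le\eta+C\sqrt\psi. \tag{4.2}$$

**Proof** By A(iii), $Y_N(\theta^\lambda,\xi)=Y_N(\theta,\lambda\xi)$. A change of variables in the Gaussian integral gives
$$\psi(\theta^\lambda)=\mathbb E\Big[\lambda^{-Nd}e^{S(1-\lambda^{-2})/2}\big(Y_N(\theta,\xi)-g(W_T/\lambda)\big)^2\Big].$$
For $\lambda\in[\frac12,1]$, the $\lambda$-derivative of the integrand is bounded by a polynomial in $S$. Differentiating at $\lambda=1$ gives (4.1). Since $\theta^0\in\Theta$ and $|\theta-\theta^0|\le|\theta|$, the left side of (4.1) is at most $\eta$. ∎

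Next we compare $Y$ with a monotone recursion. Choose $A\ge0$ so large that the polynomials $r\mapsto-f(A+r)$ and $r\mapsto f(-A-r)$ have nonnegative coefficients. Let $\Psi(r)=r+hbr^p$ for $r\ge0$, and let $\Psi_q$ be its $q$-th iterate. Then
$$(|F(y)|-A)^+\ge\Psi\big((|y|-A)^+\big),\qquad\Psi(\rho v)=\rho(v+v^p),\qquad\Psi_q(\rho v)\ge\rho v^{p^q}. \tag{4.3}$$
Define
$$P_n=\Psi_{N-n}\big((|Y_n|-A)^+\big),\qquad P_*=\max_{n\le N}P_n.$$

**Lemma 4.2** (a) *We have $\mathbb EP_n^2\le\mathbb EY_N^2$. For every nonnegative function $\Xi$ of $S$, we have $\mathbb E[\Xi P_*^2]\le4\,\mathbb E[\Xi Y_N^2]$.*

(b) *For $0\le j\le N$, we have $\prod_{n=N-j}^{N-1}F'(Y_n)\le Cp^j(1+P_*/\rho)$.*

**Proof** (a) Let $\mathcal H_n$ be generated by $\xi_0,\dots,\xi_{n-1}$ and by all the moduli $|\xi_0|,\dots,|\xi_{N-1}|$. By symmetry, $\mathbb E[a_n\mid\mathcal H_n]=0$. The function $y\mapsto\Psi_q((|y|-A)^+)$ is convex. Jensen's inequality and (4.3) therefore show that $(P_n)$ is a nonnegative $(\mathcal H_n)$-submartingale, with $P_N\le|Y_N|$. This gives the first bound. The second is Doob's inequality conditional on $\mathcal H_0$, since $S$ is $\mathcal H_0$-measurable.

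(b) Put $r_N=P_*$ and $r_n=\Psi^{-1}(r_{n+1})$. Since $P_n\le P_*$, we have $|Y_n|\le A+r_n$. Hence
$$F'(Y_n)\le\Psi'(r_n)+Ch(1+r_n^{p-2})\le\Psi'(r_n)(1+\epsilon_n),\qquad\epsilon_n=\frac{Ch(1+r_n^{p-2})}{1+hbr_n^{p-1}}.$$
If $r_n\le1$, then $\epsilon_n\le Ch$. If $r_n>1$, then $\epsilon_n\le C(r_n^{-1}-r_{n+1}^{-1})$. As $(r_n)$ is nondecreasing, $\sum\epsilon_n\le C$.

Let $H(r)=\max(r,\rho/2)$. We claim that $\Psi'(r)H(r)\le pH(\Psi(r))$. For $r\ge\rho/2$ this follows from $r\Psi'(r)\le p\Psi(r)$. For $r<\rho/2$ it follows from $\Psi'(r)\le1+p2^{1-p}\le p$. Multiplying along the orbit gives $\prod_{n=N-j}^{N-1}\Psi'(r_n)\le p^j(1+2P_*/\rho)$. ∎

The third lemma turns the value of the loss into a pointwise bound on the network.

**Lemma 4.3** *Let $n<N$ and $q=N-1-n$. On the event $\{S+N+L\le p^q\}$,*
$$|Z_n|\le C\rho h^{-1/2}p^{-q/2},\qquad|a_n|\le C\rho\sqrt S\,p^{-q/2}.$$

**Proof** Fix an outcome in this event, and let $x$ and $s$ be the values of $W_{t_n}$ and $S$ there. By the Cauchy–Schwarz inequality, $|x|^2\le t_ns$. Put $z=|\zeta_n(x;\vartheta)|$ and $v=z\sqrt h\,p^{q/2}/(4\rho)$. We must show that $v\le C$, and may assume $v\ge1$.

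Then $z\ge2Mp^{-N}$, so $|\zeta_n|\ge z/2$ on the ball of radius $p^{-N}$ about $x$. Bounding the Gaussian density from below shows that $W_{t_n}$ lies in this ball with probability at least $e^{-s-CN}$. For $n=0$ the probability is one.

Given the path up to $t_n$, the variable $a_n$ is centered Gaussian with variance $h|Z_n|^2$. With conditional probability at least $e^{-3p^q}$, it exceeds $p^{q/2}$ standard deviations in modulus and $a_nF(Y_n)\ge0$. When both events occur, $|Y_{n+1}|\ge2\rho v\ge A+\rho v$, so $P_{n+1}\ge v^{p^q}$ by (4.3). Lemma 4.2(a) gives
$$v^{2p^q}e^{-s-CN-3p^q}\le\mathbb EY_N^2\le Ce^L.$$
Since $s+N+L\le p^q$, we get $v\le C$. The second bound follows from $|\xi_n|\le\sqrt S$. ∎

Let $\bar Y_n$ be the solution of (2.4) with the same $y$ and with $Z=0$. It is the Euler scheme for $\dot a=-f(a)$, $a(0)=y\in I$, whose solution $\varphi_{T-t}(\varphi_T^{-1}(y))$ is bounded on $[0,T]$. Hence, uniformly on $I$,
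$$|\bar Y_n|\le C,\qquad|\bar Y_N-\varphi_T^{-1}(y)|\le Ch,\qquad c\le\partial_y\bar Y_N\le C. \tag{4.4}$$
Write
$$\Sigma_n=\sum_{i<n}|a_i|,\qquad\Gamma_n=\prod_{i<n}F'(Y_i)=\partial_yY_n,\qquad\bar\Gamma_n=\partial_y\bar Y_n.$$

**Lemma 4.4** *There is a constant $\epsilon_0>0$ such that, on the event $\{h\sum_{i<n}\Sigma_i^{p-1}\le\epsilon_0\}$,*
$$\Gamma_n\le C,\qquad|Y_n-\bar Y_n|+|\Gamma_n-\bar\Gamma_n|\le C\Sigma_n.$$

**Proof** Let $e_i=|Y_i-\bar Y_i|$. Between $Y_i$ and $\bar Y_i$ we have $F'\le\mu_i:=1+C_1h(1+e_i^{p-1})$, so $e_{i+1}\le\mu_ie_i+|a_i|$. Take $C_2=e^{C_1T+1}$ and $\epsilon_0=1/(C_1C_2^{p-1})$.

Let $j\le n$, and suppose that $e_i\le C_2\Sigma_i$ for all $i<j$. Then $\prod_{i<j}\mu_i\le C_2$, and hence $e_j\le C_2\Sigma_j$. By induction these bounds hold up to $j=n$, and in particular $\Gamma_n,\bar\Gamma_n\le C_2$.

Finally, $|F'(Y_i)-F'(\bar Y_i)|\le Ch(e_i+e_i^{p-1})$. Telescoping gives $|\Gamma_n-\bar\Gamma_n|\le C\min(1,\Sigma_n+\Sigma_n^{p-1})\le C\Sigma_n$. ∎

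### 4.2 The main theorems

**Theorem 4.1** *There are $C$ and $N_0$, depending only on $f,g,T,d,I$, with the following property. If $N\ge N_0$ and Assumptions A hold, then every $\theta=(y,\vartheta)\in\Theta$ satisfies, with $\eta=|\theta|\mathcal G(\theta)$,*
$$\mathcal Z(\theta)\le\frac{CM^2}{N}\big(\log N+\log\log(3+\eta)\big), \tag{4.5}$$
$$|y-\bar y|\le C\,\mathcal G(\theta)+CN^{-1/(p-1)}(\eta+M\log N). \tag{4.6}$$

**Proof** Let $\mathcal A=\{S\le2Nd\}$. The variable $S$ is chi-squared with $Nd$ degrees of freedom, so $\mathbb E[S;\mathcal A^c]\le Ce^{-cN}$.

**Step One: a bound on the loss.** Let $m$ be the least integer with $p^m\ge N^4+L$, and let $n_0=(N-m)^+$. On $\mathcal A$, Lemma 4.3 applies to all $n<n_0$. Since $\rho\le C\sqrt N$, it gives $|Z_n|+|a_n|\le CNp^{-(N-1-n)/2}$ for these $n$. Also $|a_n|\le M\sqrt{hS}$ for all $n$. Thus, on $\mathcal A$,
$$\max_{n<n_0}|Z_n|+\Sigma_{n_0}\le C/N,\qquad\max_{n<N}|a_n|\le CM. \tag{4.7}$$

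Put $\ell=\lfloor N^{1/(4p)}\rfloor$ and $n_1=\min(N,n_0+\ell)$. Since $M\ell\le N^{3/(4p)}$, on $\mathcal A$ we have
$$h\sum_{i<n_1}\Sigma_i^{p-1}\le CN^{1-p}+Ch(M\ell)^p\le\epsilon_0. \tag{4.8}$$
Lemma 4.4 gives $|Y_{n_1}|\le CM\ell\le\rho$.

For the remaining steps a crude bound is enough. On $\mathcal A$, the numbers $v_n=1+|Y_n|/\rho$ satisfy $v_{n+1}\le C_3v_n^p$ for a constant $C_3\ge1$. Hence $C_3v_{n+1}\le(C_3v_n)^p$. Since $N-n_1\le(m-\ell)^+$,
$$\log v_N\le Cp^{N-n_1}\le C\big(1+p^{1-\ell}(N^4+L)\big)\le C+L/4.$$
Therefore $R^2\le CN\sqrt{2+\psi}$ on $\mathcal A$.

Now $S-Nd\ge Nd(1-2\cdot\mathbf 1_{\mathcal A})$, so (4.2) yields
$$Nd\big(\psi-CN\sqrt{2+\psi}\big)\le\eta+C\sqrt\psi.$$
It follows that
$$\psi\le C(N^2+\eta),\qquad m\le C\big(\log N+\log\log(3+\eta)\big). \tag{4.9}$$
By (4.7), $\mathcal Z(\theta)\le CN^{-2}+hmM^2+TM^2\mathbb P(\mathcal A^c)$. This proves (4.5).

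**Step Two: typical paths.** Since $I$ is bounded, (4.6) is trivial if $\eta>\sqrt N$. So assume $\eta\le\sqrt N$. Then $L,m\le C\log N$ by (4.9), and $n_1=N$. By (4.8), Lemma 4.4 applies on $\mathcal A$ with $n=N$.

Put $\delta=M\log N/\sqrt N\le1$ and $\bar R=\bar Y_N-g(W_T)$, which is bounded. By (4.7),
$$\|\Sigma_N\mathbf 1_{\mathcal A}\|_4\le C/N+CmM\sqrt h\le C\delta.$$
Hence
$$\|(R^2-\bar R^2)\mathbf 1_{\mathcal A}\|_2\le C\delta,\qquad\big|\mathbb E[R\Gamma_N;\mathcal A]-\bar\Gamma_N\mathbb E\bar R\big|\le C\delta. \tag{4.10}$$
We have $\mathbb E[S-Nd\mid W_T]=|W_T|^2/T-d$, so $|\mathbb E[(S-Nd)\bar R^2]|\le C$. Also $\|S-Nd\|_2=\sqrt{2Nd}$. Together with (4.10), this gives
$$\big|\mathbb E[(S-Nd)R^2;\mathcal A]\big|\le C+C\sqrt N\delta\le CM\log N.$$

Let $Q=\mathbb E[SR^2;\mathcal A^c]$. On $\mathcal A^c$ we have $S-Nd\ge S/2$, so (4.2) gives $Q/2\le\eta+C\sqrt\psi+CM\log N$. Since $\psi\le C+Q$, we obtain
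$$Q\le C(\eta+M\log N). \tag{4.11}$$

**Step Three: atypical paths.** On $\mathcal A^c$ we have $S+N+L\le2S$. Let $j$ be the least integer with $p^j\ge C_4S$, where $C_4\ge2$ is a constant to be chosen, and let $n_2=(N-j)^+$. Lemma 4.3 gives $\Sigma_i\le C\rho\sqrt S\,p^{-(N-i)/2}$ for $i\le n_2$. Since $h\rho^{p-1}=1/b$,
$$h\sum_{i<n_2}\Sigma_i^{p-1}\le C(Sp^{-j})^{(p-1)/2}\le C/C_4.$$
Choose $C_4$ so that this is at most $\epsilon_0$. Lemmas 4.4 and 4.2(b) hold path by path, so they apply with the random index $n_2$. They give
$$\Gamma_N\le CS(1+P_*/\rho)\quad\text{on }\mathcal A^c.$$
Now use $|R|\le\rho+R^2/\rho$, $|R|P_*\le R^2+P_*^2$, and Lemma 4.2(a) with $\Xi=S\mathbf 1_{\mathcal A^c}$. We get
$$\mathbb E[|R|\Gamma_N;\mathcal A^c]\le C\rho e^{-cN}+\frac C\rho\big(Q+\mathbb E[SY_N^2;\mathcal A^c]\big)\le\frac{C(1+Q)}\rho. \tag{4.12}$$

**Step Four: the initial value.** Since $\partial_y\psi=2\,\mathbb E[R\Gamma_N]$, the bounds (4.10)–(4.12) give
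$$\big|\partial_y\psi-2\bar\Gamma_N\big(\bar Y_N-\mathbb Eg(W_T)\big)\big|\le CN^{-1/(p-1)}(\eta+M\log N).$$
By (4.4),
$$\operatorname{sgn}(y-\bar y)\,\bar\Gamma_N\big(\bar Y_N-\mathbb Eg(W_T)\big)\ge c|y-\bar y|-Ch.$$
Taking $\theta'=(\bar y,\vartheta)$ in the definition of $\mathcal G$ gives $\operatorname{sgn}(y-\bar y)\,\partial_y\psi\le\mathcal G(\theta)$. These three inequalities prove (4.6). ∎

**Remark 4.1** For $N$ subnetworks of a fixed architecture with a fixed box, $|\theta|=O(\sqrt N)$ and $M=O(1)$. When $p=3$, (4.6) is then the inequality stated in the Introduction. For any $p$, (4.5) shows that a control with $\mathcal Z(\theta)$ bounded away from zero has $|\nabla\psi(\theta)|\ge\exp(e^{c'N})$, for some $c'>0$ and all large $N$.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, put $\varepsilon_N=MN^{-1/(p-1)}\log N$. Run Algorithm 1 from any $\theta_0\in\Theta$.*

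(a) *If $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then almost surely*
$$\limsup_{k\to\infty}|y_k-\bar y|\le C\varepsilon_N,\qquad\limsup_{k\to\infty}\mathcal Z(\theta_k)\le\frac{CM^2\log N}N.$$

(b) *If $\gamma_k=K^{-1/2}$ and $\nu$ is an independent uniform index in $\{0,\dots,K-1\}$, then*
$$\mathbb E|y_\nu-\bar y|\le C\varepsilon_N+C_\Theta'K^{-1/4},$$
*where $C'_\Theta$ may depend on $N$ and on the networks, but not on $K$.*

**Proof** Apply Theorem 4.1 at $\hat\theta_k$, and use $\mathcal G(\hat\theta_k)\le2\Lambda r(\theta_k)$. This gives $|y_k-\bar y|\le C\varepsilon_N+C'_\Theta r(\theta_k)$. Theorem 3.1 now yields both statements about $y$. The statement about $\mathcal Z$ follows from (4.5) and the uniform continuity of $\mathcal Z$ on $\Theta$. ∎

**Remark 4.2** By A(ii), both bounds in (a) tend to zero as $N\to\infty$, even if the architecture grows with $N$. Part (a) also holds for unprojected SGD, almost surely on the event that its iterates stay in $\Theta$, because the two iterations coincide there. Part (b) has the exponent $1/4$ of [17], now for the computed value.

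## 5 Convergence under Early Stopping

Let $g=\alpha+\kappa g_1$, where $\alpha\in\mathbb R$, $0<\kappa\le1$, and $g_1$ is smooth and $2\pi$-periodic in each variable. Take $J=[\min g,\max g]$, so that $I$ has length at most $C\kappa$. In this section, and in the proof of Lemma 5.1, the constants $c,C$ depend only on $f,\alpha,g_1,T,d$. The meaning of "large $N$" may also depend on $\kappa$ and on the failure probability $\epsilon$.

### 5.1 The network

Let $\varsigma(s)=\cos s+\sin s$, $\chi_0=1$, and $\chi_l(t)=\sqrt2\cos(\pi lt/T)$ for $l\ge1$. The functions $\chi_l(t)\varsigma(j\cdot x)$, with $l\ge0$ and $j\in\mathbb Z^d$, form an orthonormal basis for the normalized Lebesgue measure on $[0,T]\times\mathbb T^d$.

Differentiating (2.1) and using the maximum principle shows that $\nabla u$ and each of its derivatives are $O(\kappa)$. Integrate by parts twice in $t$ and $2d+1$ times in $x$. This shows that the coefficients $w^*_{lj}\in\mathbb R^d$ of $\nabla u$ satisfy
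$$|w_{lj}^*|\le\beta_{lj}:=B\kappa(1+l)^{-2}(1+|j|)^{-2d-1},$$
where $B$ depends only on $f,\alpha,g_1,T,d$.

We use one hidden layer, with output weights that are cosine polynomials in time:
$$\zeta_n(x)=\sum_{0\le l<N}\ \sum_{|j|_\infty<N}w_{lj}\,\chi_l(t_n+h/2)\,\varsigma(\omega_j\cdot x). \tag{5.1}$$
The box is $w_{lj}\in[-\beta_{lj},\beta_{lj}]^d$ and $\omega_j\in[-1-|j|,1+|j|]^d$. The trained parameter is $\vartheta=(w,h^{-1/2}\omega)$. The frequencies thus have learning rate $h\gamma_k$, which is a lazy scaling in the spirit of [2]. For small $\kappa$, Assumptions A hold with $M=1$ and $\vartheta'=\vartheta$.

We run Algorithm 1 with
$$y_0\in I,\qquad w=0,\qquad\omega_j=j,\qquad\gamma_k=(k+1)^{-4/5}. \tag{5.2}$$
The error of a parameter is
$$\operatorname{Err}(\theta)=|y-u(0,0)|^2+h\sum_{n<N}\mathbb E|Z_n-\nabla u(t_n,W_{t_n})|^2.$$

### 5.2 The convergence theorem

The proof couples Algorithm 1 with an auxiliary iteration. Let $\bar U$ bound $|u|$ for all $\kappa\le1$. Choose $\tilde f\in C^2$ with bounded first and second derivatives and with $\tilde f=f$ on $[-\bar U-1,\bar U+1]$. A tilde marks quantities computed with $\tilde f$. Put
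$$v=(y,w),\qquad v^*=(u(0,0),w^*),\qquad V=|v-v^*|^2,\qquad\Omega=\sum\beta_{lj}|\omega_j-j|,$$
where the indices range as in (5.1). Let $\delta_n(x)$ be the sum (5.1) with weights $w-w^*$ and frequencies $j$, and let
$$\mathcal E^2=|y-u(0,0)|^2+h\sum_{n<N}\mathbb E|\delta_n(W_{t_n})|^2.$$
On $\Theta$ we have $V+\mathcal E^2\le C\kappa^2$. The coefficients $w^*_{lj}$ omitted from (5.1) have absolute sum $O(h)$. Hence $\operatorname{Err}\le2\mathcal E^2+Ch$ whenever $\Omega\le\sqrt h$.

**Lemma 5.1** *Let $\kappa$ be small, $N$ large, and $\theta\in\Theta$ with $\Omega\le\sqrt h$. Let $\tilde\Phi$ be the stochastic gradient at $\theta$, and $\tilde\Phi_v$ its $v$-component.*

(a) *$\langle\nabla_v\tilde\psi,v-v^*\rangle\ge c\,\mathcal E^2-C\sqrt h$.*

(b) *Each coordinate of $\tilde\Phi_v$ has $L^2$ norm at most $C\kappa$. Moreover, $\|\langle\tilde\Phi_v,v-v^*\rangle\|_2\le C\kappa^2$ and $\|\nabla_{\omega_j}(\tilde R^2)\|_2\le C$.*

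(c) *$\mathbb P(\max_n|\tilde Y_n|>\bar U+1)\le2\exp\big(-c/(\kappa\sqrt V)\big)+Ch^2$.*

(d) *$V\le C\kappa^2s^2+Ce^{\pi^2d/(2s)}\mathcal E^2$ for $h\le s\le T/4$.*

The proof is in the Appendix. By (c), dangerous paths become rarer as training proceeds. We show that this happens fast enough for their probabilities to be summable.

**Theorem 5.1** *For every $\epsilon\in(0,1)$ there are $\kappa_0>0$ and $C_\epsilon$ with the following property. Let $0<\kappa\le\kappa_0$ and let $N$ be large. Run Algorithm 1 with the polynomial driver $f$ and with (5.1)–(5.2). Then, with probability at least $1-\epsilon$,*
$$\operatorname{Err}(\theta_k)\le\frac{C_\epsilon\kappa^2}{\log(k+2)},\qquad\min_{i<k}\operatorname{Err}(\theta_i)\le C_\epsilon\kappa^2k^{-1/5}\qquad\text{for all }1\le k\le N. \tag{5.3}$$

**Proof** Run the auxiliary iteration on the same Brownian paths, and let $V_k,\mathcal E_k,\Omega_k$ refer to it.

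**Step One: the frequencies.** Let $\tau$ be the first $k$ with $\Omega_k>\sqrt h$. Lemma 5.1(b) gives $\mathbb E\Omega_{\tau\wedge N}\le Ch\sum_{k<N}\gamma_k\le CN^{-4/5}$. Hence $\mathbb P(\tau\le N)\le CN^{-3/10}\le\epsilon/3$.

**Step Two: a recursion for $V_k$.** We refine the usual projection inequality (see [15]) so that the number of parameters does not enter. Let $x,x^*$ lie in an interval of length $\beta$, and let $x^+$ be the projection of $x-s$ onto it. Then
$$(x^+-x^*)^2-(x-x^*)^2\le-2s(x^+-x^*)\le-2s(x-x^*)+2|s|^{4/3}\beta^{2/3},$$
because $|x^+-x|\le\min(|s|,\beta)$. Sum this over the coordinates of $v$, whose interval lengths satisfy $\sum\beta^{2/3}\le C\kappa^{2/3}$. By Lemma 5.1(a) and (b), for $k<\tau\wedge N$,
$$V_{k+1}\le V_k-c\gamma_k\mathcal E_k^2+e_k. \tag{5.4}$$
Here $e_k$ is the sum of three terms:

- the deterministic term $C\gamma_k\sqrt h$;
- a martingale difference with conditional $L^2$ norm at most $C\kappa^2\gamma_k$;
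- a nonnegative term with conditional mean at most $C\kappa^2\gamma_k^{4/3}$.

Set $e_k=0$ for $k\ge\tau\wedge N$, and let $e_k^*=\sup_{k\le i\le i'}|e_i+\dots+e_{i'}|$. For large $N$ we have $\sqrt h\sum_{i<N}\gamma_i\le\kappa^2N^{-1/15}$. Doob's inequality therefore gives $\mathbb Ee_k^*\le C\kappa^2(k+1)^{-1/15}$.

Apply Markov's inequality to $\sum_{i\ge0}2^{i/20}e^*_{2^i-1}$, and use that $e_k^*$ is nonincreasing. With probability at least $1-\epsilon/3$,
$$e_k^*\le C_\epsilon\kappa^2(k+1)^{-1/20}\quad\text{for all }k. \tag{5.5}$$

**Step Three: decay along the run.** Suppose that $\tau>N$ and that (5.5) holds. Summing (5.4) gives
$$\sum_{i<N}\gamma_i\mathcal E_i^2\le C_\epsilon\kappa^2. \tag{5.6}$$
So, for $2\le k\le N$, some $i\in[k/2,k)$ has $\mathcal E_i^2\le C_\epsilon\kappa^2k^{-1/5}$. Apply Lemma 5.1(d) at this $i$ with $s=5\pi^2d/\log k$, which is admissible once $k$ exceeds a constant. It gives $V_i\le C_\epsilon\kappa^2/\log^2k$. By (5.4), $V_k\le V_i+e_i^*$. Using $V_k\le C\kappa^2$ for the first few $k$, we obtain
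$$V_k\le\frac{C_\epsilon\kappa^2}{\log^2(k+2)},\qquad0\le k\le N, \tag{5.7}$$
with $C_\epsilon$ independent of $\kappa$ and $N$.

By (7.2) in the Appendix, $\mathcal E^2\le C\kappa\sqrt V$. Hence (5.6) and (5.7) give (5.3) for the auxiliary iteration.

**Step Four: the two iterations coincide.** The $k$-th Brownian path is independent of the $k$-th iterate. Consider the event that, for some $k<N$, we have $\Omega_k\le\sqrt h$, the bound (5.7) holds at $k$, and the $k$-th trajectory $\tilde Y$ leaves $[-\bar U-1,\bar U+1]$. By Lemma 5.1(c), its probability is at most
$$2\sum_{k\ge0}(k+2)^{-c_\epsilon/\kappa^2}+CNh^2.$$
This is at most $\epsilon/3$ if $\kappa_0$ is small and $N$ is large.

Outside the three exceptional events, all $N$ sampled trajectories stay in the interval where $\tilde f=f$. By induction on $k$, the original and auxiliary iterates then agree up to $k=N$. ∎

**Corollary 5.1** *In Theorem 5.1, let $f(y)=y-y^3$, let $\alpha>0$, and let $g_1$ be nonconstant. Fix $\epsilon$ and a sufficiently small $\kappa>0$. Then $D=\bar y-u(0,0)>0$, and there are $c',C'>0$ such that, for all large $N$, one and the same run of Algorithm 1 has both of the following properties.*

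(a) *With probability at least $1-\epsilon$, $\operatorname{Err}(\theta_N)\le C'/\log N$ and $|\nabla\psi(\theta_N)|\ge\exp(e^{c'N})$.*

(b) *Almost surely, $\limsup_{k\to\infty}|y_k-u(0,0)-D|\le C'N^{-1/2}\log N$.*

**Proof** For small $\kappa$ we have $g\ge0$, so $D>0$ by Proposition 2.1. Part (b) is Theorem 4.2(a), and the first bound in (a) is Theorem 5.1.

Since $\nabla u\not\equiv0$, that bound keeps $\mathcal Z(\theta_N)$ bounded away from zero for large $N$. By (4.5), $\log\log(3+|\theta_N||\nabla\psi(\theta_N)|)$ is then at least a positive multiple of $N$. As $|\theta_N|$ is at most polynomial in $N$, the second bound follows. ∎

By (5.3), letting $N\to\infty$ and then $k\to\infty$ gives $u(0,0)$, up to the failure probability $\epsilon$. The opposite order gives $\bar y$.

## 6 The Standard Benchmark

The example used in [4, 6, 17] has $f(y)=y-y^3$, $d=100$, $T=0.3$ and reference value $0.052802$. In our notation $g(W_T)=(2+0.24|G|^2)^{-1}$, where $G$ is standard Gaussian in $\mathbb R^{100}$. We show that this example can hardly distinguish $\bar y$ from $u(0,0)$.

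Here $0\le U_t\le1$ and $\varphi_t'\le e^t$. Itô's formula and $\operatorname{Cov}(U_t,U_t^3)\ge0$ give $\frac d{dt}\operatorname{Var}U_t\ge-2\operatorname{Var}U_t$. By (2.3),
$$0<\bar y-u(0,0)\le3Te^{2T}\operatorname{Var}g(W_T).$$
The Gaussian Poincaré inequality gives
$$\operatorname{Var}g(W_T)\le\frac4{0.24^2}\,\mathbb E|G|^{-6}=\frac4{0.24^2\cdot98\cdot96\cdot94}<7.9\times10^{-5}.$$
Hence $\bar y-u(0,0)<1.3\times10^{-4}$. This is less than $0.25\%$ of the reference value, while the relative error reported in [6] is $0.30\%$.

Agreement at that accuracy therefore does not show which of the two values is being computed. Our theorems concern large $N$, and we do not claim that they explain the dependence on depth observed in [17] at $N=20$.

## 7 Appendix

**Proof of Theorem 3.1** The optimality condition for $\hat\theta$ is
$$\langle\nabla\psi(\hat\theta)+2\Lambda(\hat\theta-\theta),\theta'-\hat\theta\rangle\ge0\quad\text{for all }\theta'\in\Theta. \tag{7.1}$$
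It gives $\mathcal G(\hat\theta)\le2\Lambda r(\theta)$. Taking $\theta'=\theta$ and using the Lipschitz bound gives $\langle\nabla\psi(\theta),\hat\theta-\theta\rangle\le-\Lambda r(\theta)^2$.

Let $\psi_\Lambda(\theta)=\psi(\hat\theta)+\Lambda r(\theta)^2\ge0$. Since the projection is nonexpansive,
$$\psi_\Lambda(\theta_{k+1})\le\psi(\hat\theta_k)+\Lambda|\hat\theta_k-\theta_k+\gamma_k\Phi_k|^2.$$
Taking expectations,
$$\mathbb E\psi_\Lambda(\theta_{k+1})\le\mathbb E\psi_\Lambda(\theta_k)-2\Lambda^2\gamma_k\mathbb E\,r(\theta_k)^2+\Lambda\gamma_k^2\mathbb E|\Phi_k|^2.$$
Summing over $k$ proves the estimate.

Adding (7.1) for two values of $\theta$ shows that $\theta\mapsto\hat\theta$ is $2$-Lipschitz. So $r$ is bounded and $3$-Lipschitz, and
$$|r(\theta_{k+1})^3-r(\theta_k)^3|\le C_\Theta\big(\gamma_kr(\theta_k)^2|\Phi_k|+\gamma_k^2|\Phi_k|^2\big).$$
If $\sum\gamma_k^2<\infty$, the right side has summable expectations, so $r(\theta_k)$ converges almost surely. Also $\sum\gamma_kr(\theta_k)^2<\infty$ almost surely. If $\sum\gamma_k=\infty$, the limit must be zero. ∎

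**Proof of Lemma 5.1** Let $Y^\circ$ and $Y^*$ be the trajectories with driver $\tilde f$, frequencies $\omega_j=j$, and parameters $v$ and $v^*$ respectively. Put $\Delta_n=Y_n^\circ-Y_n^*$. Let $\tilde D_n$ and $D_n^\circ$ be the derivatives of $\tilde Y_n$ and $Y_n^\circ$ in the direction $v-v^*$. Thus
$$D^\circ_0=y-u(0,0),\qquad D^\circ_{n+1}=\big(1-h\tilde f'(Y_n^\circ)\big)D_n^\circ+\sqrt h\,\delta_n(W_{t_n})\cdot\xi_n.$$

The control of $Y^*$ differs from $\nabla u(t_n,W_{t_n})$ by at most $Ch$. Replacing the frequencies $j$ by $\omega_j$ changes the control, and its derivative in the direction $v-v^*$, by at most $C\Omega|W_{t_n}|$. The Gronwall and Burkholder–Davis–Gundy (BDG for short) inequalities therefore give
$$\Big\|\max_n|Y_n^*-U_{t_n}|\Big\|_4+\Big\|\max_n|\tilde Y_n-Y_n^\circ|\Big\|_4+\|\tilde D_N-D_N^\circ\|_2\le C\sqrt h.$$
They also show that $\Delta_n$, $D_n^\circ$ and $\tilde D_n$ have $L^4$ norms at most $C\kappa$. In particular, $\|\tilde R-\Delta_N\|_4\le C\sqrt h$.

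(a) By these bounds,
$$\langle\nabla_v\tilde\psi,v-v^*\rangle=2\,\mathbb E[\tilde R\tilde D_N]\ge2\,\mathbb E[\Delta_ND_N^\circ]-C\sqrt h.$$
From $\mathbb E\Delta_{n+1}^2\ge(1-Ch)^2\mathbb E\Delta_n^2+h\mathbb E|\delta_n(W_{t_n})|^2$ we get $\|\Delta_N\|_2\ge c\,\mathcal E$.

Since $|\Delta_0|$ and $|\delta_n|$ are at most $C\kappa$, the Gronwall and BDG inequalities give
$$\mathbb E\Delta_n^4\le C\Delta_0^4+C\,\mathbb E\Big(h\sum_i|\delta_i(W_{t_i})|^2\Big)^2\le C\kappa^2\mathcal E^2.$$
By Taylor's formula, $\Delta_n$ satisfies the recursion of $D_n^\circ$ up to a remainder of size $Ch\Delta_n^2$. Hence $\|D_N^\circ-\Delta_N\|_2\le C\kappa\mathcal E\le\frac12\|\Delta_N\|_2$ for small $\kappa$. It follows that $\mathbb E[\Delta_ND_N^\circ]\ge\frac12\|\Delta_N\|_2^2$, which proves (a).

(b) For large $N$ we have $\|\tilde R\|_4\le C\kappa$. The derivative of $Z_n$ in any coordinate of $w$ or $\omega$ is bounded by $C(1+|W_{t_n}|)$. So the derivative of $\tilde Y_N$ in any coordinate of $(y,w,\omega)$ has $L^4$ norm at most $C$. Hölder's inequality and $\|\tilde D_N\|_4\le C\kappa$ now give (b).

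(c) By Hölder's inequality,
$$\sup_{n,x}|\delta_n(x)|\le2\sum|w_{lj}-w_{lj}^*|\le CV^{1/4}\Big(\sum\beta_{lj}^{2/3}\Big)^{3/4}\le C\kappa^{1/2}V^{1/4}. \tag{7.2}$$
By Gronwall's inequality,
$$\max_n|\Delta_n|\le C\kappa+C\max_n\Big|\sum_{i<n}\sqrt h\,\delta_i(W_{t_i})\cdot\xi_i\Big|.$$
For small $\kappa$, the exponential martingale inequality and (7.2) give
$$\mathbb P\big(\max_n|\Delta_n|>\tfrac12\big)\le2\exp\big(-c/(\kappa\sqrt V)\big).$$
Also $\max_n|\tilde Y_n-U_{t_n}-\Delta_n|$ has $L^4$ norm at most $C\sqrt h$, so it exceeds $\frac12$ with probability at most $Ch^2$. This proves (c).

(d) The functions $\chi_0,\dots,\chi_{N-1}$ are also orthonormal for the uniform measure on the midpoints $t_n+h/2$. Hence
$$|w-w^*|^2=\frac1N\sum_{n<N}\|\delta_n\|_{L^2(\mathbb T^d)}^2.$$
Let $n_s=\lceil s/h\rceil$, so that $n_sh\le2s$ and $2n_s\le N$.

For $n\ge n_s$, the density of $W_{t_n}$ modulo $2\pi$ is at least $ce^{-\pi^2d/(2s)}$. These indices therefore contribute at most $Ce^{\pi^2d/(2s)}\mathcal E^2$ to the sum.

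For $n<n_s$, use $|\chi_l(t)-\chi_l(t')|\le C\sqrt{l|t-t'|}$ and $\sum\sqrt l\,\beta_{lj}\le C\kappa$. They give $|\delta_n-\delta_{n+n_s}|\le C\kappa\sqrt s$. So these indices contribute at most twice the previous amount, plus $C\kappa^2s^2$. Adding $|y-u(0,0)|^2\le\mathcal E^2$ proves (d). ∎
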